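# Best-Response Dynamics for One-Way Flow Networks: Near-Quadratic Convergence at Every Fixed Non-Integer Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the directed network formation game in which each of $n$ agents pays $c$ per outgoing edge and gains one unit for every agent she can reach, at any distance. In each round a uniformly random agent plays a best response. Fix any non-integer $c>0$. We prove that from every initial network, and however ties are broken, the dynamics reach a Nash equilibrium in $O(n^2)$ expected rounds. If ties are broken uniformly at random, they are absorbed in an efficient cycle or the empty network in $O(n^2\log^2 n)$ expected rounds, and some initial networks need $\Omega(n^2)$. The constants depend on $c$. For unbounded distance and these costs, this answers a question of Celis and Mousavifar on asynchronous best responses.

## 1. Introduction

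A user who follows another on a social platform pays for one link and gains access to everything that reaches the other user. The standard game theoretic description of this trade-off is the one-way flow model of Bala and Goyal [2]. Its best known prediction is dynamic: myopic agents organize themselves into a cycle, which is efficient, or abandon all links. The proof exhibits one sequence of moves that has positive probability, so it does not say whether a large population would get there in any reasonable time.

Celis and Mousavifar [4, 5] place this game in a wider family and argue for dynamics in which agents move one at a time. For directed edges and unbounded distance, they prove that adding and deleting single edges converges. They leave open both the time to convergence and the behavior of asynchronous *best-response* dynamics.

We determine the worst-case convergence time of asynchronous best-response dynamics in this setting, up to a factor $\log^2 n$. For every fixed non-integer edge cost $c>0$ and all large $n$, we show the following.

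1. From any network and under any tie-breaking rule, a Nash equilibrium is reached in $O(n^2)$ expected rounds.
2. From any network and under uniform tie-breaking, a cycle or the empty network is reached in $O(n^2\log^2 n)$ expected rounds. For $c<1$ the limit is always a cycle.
3. The bound in (2) cannot be improved below $\Omega(n^2)$.

There are two obstacles. The first is that the game need not have a potential, and a badly chosen order of moves can loop forever. We measure the distance from a cycle by a *deficit*. Some best responses raise it, but we show that it falls in expectation while the network has a large enough core.

The second is that there are many inefficient equilibria, which the dynamics leave only through the moves of indifferent agents. These moves form a reversible chain, whose escape rate we bound spectrally. The remaining moves are not reversible, but the deficit limits how many edges they can change in total, and this preserves the spectral bound.

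We do not treat integer costs or costs that grow with $n$, and we do not settle the conjecture of [4] that the single-edge dynamics are fast.

## 2. Preliminaries

Throughout, $c>0$ is a fixed non-integer and $n$ is large in terms of $c$. Put
$$q=\lfloor c\rfloor,\qquad \delta=\min\{c-q,\;q+1-c\},\qquad D=\lceil 4c^2(q+1)/\delta^2\rceil .$$
Since $c\ge\delta$, we have $D\ge q+2$. The letters $C$ and $\kappa$ denote positive constants that depend only on $c$ and may change from line to line. Numbered constants keep their values.

### 2.1. The Model

Let $V$ be a set of $n$ agents. Agent $u$ chooses a set $S_u\subseteq V\setminus\{u\}$ of *links*. The network $G=(V,E)$ has an edge $uv$ for each $v\in S_u$.

Let $R(v)$ be the set of vertices reachable from $v$, including $v$. For $S\subseteq V\setminus\{u\}$, let $R^u(S)$ be the set of vertices reachable from $S$ in $G-u$, including $S$. The utility of $u$ is
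$$U_G(u)=|R^u(S_u)|-c|S_u|=|R(u)|-1-c|S_u| .$$
This is the case $c_\ell=0$, $k=\infty$ of [4]. Up to an additive constant it is the linear one-way flow model of [2].

### 2.2. Dynamics

**Definition 1 (Asynchronous Best-Response Dynamics).** In each round one agent, the *mover*, is drawn uniformly from $V$, independently of the past. She replaces her strategy by a best response. Tie-breaking is *arbitrary* if her choice may be any randomized function of the history. It is *uniform* if she draws uniformly from all her best responses.

### 2.3. Stability and Efficiency

A network is *stable* if it is a Nash equilibrium, and *efficient* if it maximizes total utility. By a *cycle* we mean a directed cycle through all of $V$, unless we say otherwise. Cycles are exactly the networks that give every agent the maximum possible utility $n-1-c$, so they are the efficient networks. In a cycle, and in the empty network when $c>1$, every agent plays her unique best response. Hence the dynamics never leave these networks.

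**Remark 2.** For $c>1$, stability is stronger than having no profitable single addition or deletion, contrary to Proposition 7 of [4]. Take a directed cycle on $n-1$ agents and one more agent $v$ who links to a vertex $b$ on it. No addition or deletion is profitable, but the predecessor of $b$ gains by linking to $v$ instead.

### 2.4. Preliminary Observations

Let $S$ be a best response of $u$. The vertices of $R^u(S)\setminus R^u(S\setminus\{v\})$ are *private* to the link $v\in S$. Since $u$ cannot gain by deleting or adding a link:

- **(B1)** every link in $S$ has at least $q+1$ private vertices;
- **(B2)** $|R^u(v)\setminus R^u(S)|\le q$ for every $v\ne u$.

A *leader* is an agent whose current strategy is a best response. In particular, the latest mover is a leader. By (B2), a leader $\ell$ satisfies
$$|R(v)\setminus R(\ell)|\le q\quad\text{for all }v\in V. \tag{1}$$
A *sink* is a strongly connected component with no outgoing edge.

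**Lemma 3.** *Let $s\in V$, let $K$ be empty or a sink contained in $R(s)$, and let $X=R(s)\setminus K$. There are strategies $T_u$ for $u\in X$ such that $R^u(T_u)=R(s)\setminus\{u\}$ and $\sum_{u\in X}|T_u|\le 2|X|$.*

*Proof.* Assume $X\neq\emptyset$. Take an out-tree rooted at $s$ that spans $R(s)$ and has at most one edge from $X$ to $K$. At most $|X|$ of its edges start in $X$. Let $T_u$ consist of the children of $u$, together with $s$ if $u\ne s$. ∎

**Lemma 4.** *Let $\ell$ be a leader, and for each $u$ let $S'_u$ be any best response.*

*(a) If $u\notin R(\ell)$, then $|S'_u|\le1$.*

*(b) If $K$ is empty or a sink contained in $R(\ell)$, then $\sum_{u\in R(\ell)\setminus K}|S'_u|\le (2c/\delta)\,|R(\ell)\setminus K|$.*

*In particular $\sum_{u\in V}|S'_u|\le C_1n$, where $C_1=1+2c/\delta$.*

*Proof.* (a) If $S_\ell=\emptyset$, then by (1) and (B1) the vertex $\ell$ is private to every link of $S'_u$. So there is at most one link.

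Now let $S_\ell\neq\emptyset$. A strategy $S$ of $u$ with $\ell\notin R^u(S)$ is also available to $\ell$, and $R^u(S)\subseteq R^\ell(S)$. Hence
$$|R^u(S)|-c|S|\le U_G(\ell)<|R(\ell)|-c ,$$
and the right side is what $u$ gets from $\{\ell\}$. So some link of $S'_u$ reaches $\ell$ in $G-u$, and with it all of $R(\ell)$. By (1) and (B1) there is no other link.

(b) Apply Lemma 3 with $s=\ell$. The strategy $T_u$ gives $u$ utility $|R(\ell)|-1-c|T_u|$. By (1), $S'_u$ gives at most $|R(\ell)|-1+(q-c)|S'_u|$. Therefore $\delta|S'_u|\le c|T_u|$, and we sum over $u$. ∎

**Definition 5 (Core and Deficit).** A network is *rooted* if it has a single sink $K$, its *core*. Its *periphery* is $Y=V\setminus K$, and its *deficit* is
$$\Delta=|Y|+c(|E|-n).$$
A rooted network is *large-core* if $|K|\ge D$ and it has a leader. It is *small-core* if $|K|<D$ and it has a leader in $K$. Any network is *dead* if $|R(v)|\le q$ for all $v$, and *alive* otherwise.

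In a rooted network with $|K|\ge 2$, every agent has a link. If $|K|=1$, then $|Y|=n-1$ and $|E|\ge n-1$. In both cases $|Y|/2\le\Delta=O(n^2)$. The deficit is $0$ for cycles, and at least $\min\{1,c\}$ for all other rooted networks.

**Lemma 6.** *Let $G$ be rooted. A move by a core agent yields a large-core or small-core network, and lowers $\Delta$ by exactly her gain in utility. If $|K|\ge q+1$, a move by a periphery agent leaves the network rooted with the same core.*

*Proof.* After a move by $u\in K$, every agent still reaches $u$. So the new core is the new set $R(u)$, and the first claim follows. If $u\in Y$, then $K$ remains a sink, and $u$ still reaches it by (B2). Hence so does everyone else. ∎

## 3. Related Work

The game theoretic study of stability and efficiency in networks goes back to Jackson and Wolinsky [10]. Jackson and Watts [9] showed that improving paths in undirected models can cycle. Best-response cycles also occur in distance-based network creation games, for which Kawald and Lenzner [11] prove fast convergence in special cases on trees. Arcaute et al. [1] obtain convergence for modified local dynamics in tree formation games. In a directed game with link budgets, Laoutaris et al. [12] show that best responses quickly make the network strongly connected but need not reach an equilibrium.

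Three works are closest to ours. Bala and Goyal [2] prove that simultaneous best responses with inertia and random tie-breaking converge with probability one to a cycle or the empty network. Their evidence on speed comes from simulations. Derks, Kuipers, Tennekes and Thuijsman [6] prove convergence with probability one when agents take turns adding, deleting or replacing one link, for a wider class of utilities. Celis and Mousavifar [4] prove it for additions and deletions alone. To our knowledge, no polynomial bound was known for best-response dynamics in this game.

We borrow two ideas from these papers. Following one large strongly connected component as it absorbs and sheds small pieces is the approach of [4]. That an indifferent agent can make another agent's link redundant is central to [2]. Section 4.4 also uses two standard Markov chain tools: a Poincaré inequality proved by counting paths, as in [7], and the norm of an exponentially weighted transition matrix, as in [8].

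## 4. Dynamics

**Theorem 7.** *Fix a non-integer $c>0$, and let $n$ be large in terms of $c$. Start the asynchronous best-response dynamics from any network.*

*(a) With arbitrary tie-breaking, the expected number of rounds until the network is first stable is $O(n^2)$.*

*(b) With uniform tie-breaking, the expected number of rounds until the network is a cycle or is empty, and stays so, is $O(n^2\log^2n)$. If $c<1$, it is a cycle.*

*The implied constants depend only on $c$.*

We first derive the theorem from the lemmas that occupy the rest of this section.

*Proof of Theorem 7.* In case (a), the *targets* are the stable networks and $T=n^2$. In case (b), the targets are the cycles and $T=n^2\log^2n$.

In a dead network every best response is empty, by (B1). So a dead network stays dead, and becomes empty in $O(n\log n)$ expected rounds. Dead networks exist only if $c>1$, and then the empty network is stable. It therefore suffices to reach a target or a dead network in $O(T)$ expected rounds.

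We divide the process into *attempts*, each of which runs as follows.

1. Wait until the network is dead, large-core or small-core. This takes $O(n\log n)$ expected rounds (Lemma 8).
2. If the network is dead or a target, the attempt *succeeds*.
3. If it is large-core, wait until it is a target or no longer large-core. In the latter case it is small-core (Lemma 6). Call this period a *phase*. During a phase $\Delta$ is a supermartingale (Lemma 12), and the expected length is $O(T)$ (Lemmas 13 and 16). Return to step 2.
4. If it is small-core, run the *epoch* of Lemma 9, whose expected length is at most $n$. With probability between a constant $p>0$ and $1/2$ the epoch is *lucky*. It then lowers $\Delta$ by at least $\varepsilon n/2$, for a constant $\varepsilon>0$, and ends in a large-core or small-core network. In that case return to step 2. Otherwise the attempt *fails*.

In expectation an attempt has at most two epochs and three phases, so its expected length is $O(T)$. It remains to show that it succeeds with probability at least a positive constant.

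Choose $\lambda$ with $pe^{\lambda\varepsilon/2}=1$. If the $i$-th epoch takes place, let $\Delta_i$ be the deficit at its start and put $F_i=e^{-\lambda\Delta_i/n}$. Otherwise put $F_i=1$ if the attempt has succeeded and $F_i=0$ if it has failed.

Suppose epoch $i$ is lucky. Let $\Delta'$ be the deficit after this epoch and the phase that follows it, if any. Since $\Delta'\ge0$, we have $F_{i+1}\ge e^{-\lambda\Delta'/n}$. By optional stopping, the conditional mean of $\Delta'$ is at most $\Delta_i-\varepsilon n/2$. Jensen's inequality now gives
$$\mathbb E[F_{i+1}\mid\text{history before epoch }i]\ \ge\ p\,e^{\lambda\varepsilon/2}F_i=F_i .$$
Small-core networks have $\Delta\le C_2n$ (Lemma 9), so $F_1\ge e^{-\lambda C_2}$. The bounded submartingale $F_i$ converges to the indicator of success. Hence the attempt succeeds with probability at least $e^{-\lambda C_2}$. ∎

### 4.1. Reaching a Rooted Network

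**Lemma 8.** *From any network, a dead, large-core or small-core network is reached in $O(n\log n)$ expected rounds.*

*Proof.* Say that $u$ *would quit* if $|R^u(v)|\le q$ for all $v\ne u$. By (B1) and (B2), her only best response is then empty, and otherwise none of her best responses is empty. An alive network contains an out-tree on $q+1$ vertices, and no agent outside this tree would quit. So at most $q+1$ agents would quit.

Call a sink *big* if it has at least $q+1$ vertices. For an alive network, let $\zeta$ be the number of sinks, minus one if some sink is big. For a dead network let $\zeta=0$. Call a sink *surplus* unless it is the only big sink. There are at least $\zeta$ surplus sinks.

A move can destroy or create only a sink that contains the mover, so quitting raises $\zeta$ by at most one. Suppose the mover does not quit. If she ends up in a sink, then it is big by (B1), and it is the only big sink by (B2). So her move does not raise $\zeta$, and it lowers $\zeta$ if she was in a surplus sink. Therefore
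$$\mathbb E[\zeta_{t+1}\mid\text{history}]\le(1-1/n)\zeta_t+2(q+1)/n .$$
After $\lceil n\ln n\rceil$ rounds we have $\mathbb E\zeta\le2q+3$, so $\zeta\le4q+6$ with probability at least $1/2$.

Now suppose $\zeta\ge1$. We claim that with probability at least $2^{-q}/n$, the value of $\zeta$ drops within $q+1$ rounds and before anyone quits. Take an agent $u$ in a surplus sink $Q$. If $u$ would not quit, it suffices that she moves next.

If she would quit, there is no other big sink, so $|Q|\le q$. As long as $Q$ is unchanged and $u$ would quit, every set $R(v)$ has at most $2q$ vertices. Let $R(v)$ be a largest one. With probability at least $1/2$, the next mover lies outside $Q\cup R(v)$. She could link to $v$, so she does not quit, and her new reach is larger than $|R(v)|$. After at most $q$ such rounds $u$ would no longer quit, and it suffices that she moves next. This proves the claim.

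The probability that someone quits within $q+1$ rounds is at most $(q+1)^2/n$. Hence a drop or a quit occurs in $O(n)$ expected rounds, and the drop comes first with probability at least $\kappa$. So a trial of expected length $O(n\log n)$ reaches $\zeta=0$ with probability at least $\kappa^{4q+6}/2$. We repeat trials until one does.

If the network is then alive, it is rooted with $|K|\ge q+1$. By Lemma 6, it suffices to wait for the next move of a core agent. ∎

### 4.2. Small Cores

A small core moves rarely. In the meantime most movers extend the reach of the previous mover without buying more links, and the core can then collect this gain in one move.

**Lemma 9.** *There are constants $C_2,p,\varepsilon>0$ such that the following holds. Every small-core network has $\Delta\le C_2n$. If it is alive, there is a stopping time $\tau$ with $\mathbb E\tau\le n$, and an event determined by round $\tau$ whose probability lies in $[p,1/2]$. On this event, the network after round $\tau$ is large-core or small-core, and $\Delta$ has fallen by at least $\varepsilon n/2$.*

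*Proof.* Let $\ell_0\in K$ be a leader. By (1), $|R(v)|\le D+q$ for all $v$. Hence $|E|\le(D+q)n$, which gives the first claim.

Choose $v_0$ such that $Z=R(v_0)$ has at least $q+1$ vertices. Then $K\subseteq Z$ and $|Z|\le D+q$. Let $\tau$ be the first round whose mover is in $Z$, so that $\mathbb E\tau\le n$. Before round $\tau$, the strategies in $Z$ do not change, and every mover reaches $Z$ by (B2). So the network stays rooted with core $K$.

Let $A$ be the event that $\varepsilon n\le\tau\le2\varepsilon n$ and the mover in round $\tau$ is $\ell_0$. For a constant $\varepsilon\le1/4$, its probability is at most $1/2$ and at least
$$\frac{\lfloor\varepsilon n\rfloor}{n}\Big(1-\frac{D+q}{n}\Big)^{2\varepsilon n},$$
which is bounded away from zero. Condition on $A$ and on the value of $\tau$. The earlier movers are then independent and uniform on $V\setminus Z$, a set of size at least $n/2$.

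Let $\ell_t$ be the mover of round $t\geq 1$. After round $t\ge0$, put $r_t=|R(\ell_t)|$ and $P_t=r_t-c|E|$. There are two kinds of move in round $t+1$.

- The mover lies outside $R(\ell_t)$. She has at least one link and could switch to $\{\ell_t\}$, so $P_{t+1}\ge P_t+1$.
- The mover lies inside $R(\ell_t)$. She could reach all of $R(\ell_t)$ by adding at most one link, so $P_{t+1}\ge P_t-c$.

By (1), $r_{t+1}\le r_t+1+q|S'|$, where $S'$ is the mover's new strategy. Lemma 4 then gives $\mathbb E r_t\le D+(1+2qC_1)t$ for $t<\tau$. Before round $\tau$, the next move is of the second kind with probability at most $2r_t/n$. So for large $n$, the expected number of such moves before round $\tau$ is at most $M\varepsilon^2n$, where $M=9(1+2qC_1)$.

With conditional probability at least $1/2$, there are at most $2M\varepsilon^2n$ of them. The required event is that this happens and $A$ holds. Take $\varepsilon=1/(8(1+c)M)$. On the event,
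$$P_\tau-P_0\ \ge\ \varepsilon n-1-2(1+c)M\varepsilon^2n-c\ \ge\ \varepsilon n/2 .$$
At times $0$ and $\tau$ the set $R(\ell_t)$ is the core, so $P_t=n-cn-\Delta$. Lemma 6 completes the proof. ∎

### 4.3. Large Cores

In this subsection $G$ is a large-core network. For $u\in K$, let $g_u\ge0$ be the gain of $u$ from a best response. Put
$$g=\sum_{u\in K}g_u,\qquad e(Y)=\sum_{u\in Y}|S_u|,\qquad h=\max_{v\in V}|R(v)\setminus K| .$$
Note that $h\le|Y|\le e(Y)$. The *revision distance* of an agent $u$ is
$$w_u(G)=\min\{\,|S_u\,\triangle\, S'| : S'\text{ is a best response of }u\,\}.$$
It is zero exactly when $u$ is a leader.

A core agent may exchange many links for a very small gain. The next two lemmas show that other core agents then have large gains available.

**Lemma 10.** *(a) We have $h\le Cg$. If $h\ge q+1$, then $|K|h\le(q+1)g/\delta$.*

*(b) For any best responses $S'_u$, we have $\sum_{u\in K}|S'_u\cap Y|\le Cg$.*

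*Proof.* (a) If $h\ge q+1$, every core agent gains $h-c\ge\delta h/(q+1)$ by adding a link to a vertex that attains $h$. If $1\le h\le q$, there is an edge $vb$ from $Y$ to $K$. A core agent who links to $b$ gains at least $1$ by linking to $v$ instead, so $h\le qg$.

(b) Fix $u\in K$, and let $L_u=K\setminus R^u(S'_u)$. This set consists of $u$ and the core vertices that she gives up.

A link $v\in S'_u\cap Y$ with no private vertex in $K$ has at least $q+1$ private vertices in $Y$. By adding all such links to her current strategy, $u$ would gain at least $\delta$ for each. So there are at most $g_u/\delta$ of them.

Now let $v\in S'_u\cap Y$ have a private vertex in $K$. Follow a path in $G$ from $u$ to this vertex. Let $y$ be the first vertex on it that is private to $v$, and let $z$ be the preceding vertex. Then $z\in L_u$. Otherwise $z$ would be reached by a link other than $v$, and so would $y$. Assign $v$ to $z$.

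There is a path from $v$ to $y$ inside $R^u(S'_u)$, and it avoids $z$. So $z$ can replace her link $y$ by $v$, losing nothing and gaining $v$. Distinct links $v$ have distinct vertices $y$, so $z$ can make this replacement for all links assigned to her at once. Hence at most $g_z$ links are assigned to $z$, and
$$|S'_u\cap Y|\le g_u/\delta+\sum_{z\in L_u}g_z .$$

It remains to show that each $z\in K$ lies in $L_u$ for at most $q^2$ agents $u\ne z$. We use two facts:

- A path in $K$ that avoids $u$ and ends in $L_u$ lies entirely in $L_u$.
- By (B2), no vertex reaches more than $q$ vertices of $L_u$ in $G-u$.

Applied to a shortest path from $u$ to $z$, these give $1\le\operatorname{dist}(u,z)\le q$. Let $J$ be the set of such agents with one fixed value of this distance. Choose $u\in J$ maximizing $\operatorname{dist}(z,u)$, and let $u'\in J\setminus\{u\}$. A shortest path from $u'$ to $z$ avoids $u$, so $u'\in L_u$. A shortest path from $z$ to $u'$ also avoids $u$. Thus in $G-u$ the vertex $z$ reaches itself and all of $J\setminus\{u\}$, and these are $|J|$ vertices of $L_u$. So $|J|\le q$. ∎

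**Lemma 11.** *We have $\sum_{u\in V}w_u(G)\le C\,(g+e(Y))$.*

*Proof.* For $u\in Y$ we have $w_u\le|S_u|+|S'_u|$ for any best response $S'_u$. By Lemma 4, these terms sum to at most $C\,e(Y)$.

Let $u\in K$. Every other core vertex is reached in $G-u$ from one of her current links. Replacing each core link of a best response by such a current link gives a best response $S'_u$ with $S'_u\cap K\subseteq S_u$. Put $j=|S'_u\cap Y|$ and $r=|S_u\setminus S'_u|$. By (B2), $u$ gives up at most $qr$ vertices, so
$$g_u\ge c(r-j)-qr\ge\delta r-cj .$$
Thus $w_u\le j+r\le j+(g_u+cj)/\delta$. Sum over $u$ and apply Lemma 10(b). ∎

**Lemma 12.** *Start from a large-core network with deficit $\Delta_0$, and stop when the network is no longer large-core. Under arbitrary tie-breaking, $\Delta$ is a supermartingale. Moreover, the revision distances of the movers, each measured just before her move, have expected sum at most $C\Delta_0$.*

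*Proof.* Fix any best responses $S'_u$. Let $\Delta^u$ and $h^u$ be the values of $\Delta$ and $h$ after $u$ moves. The bounds below hold for every such choice, so they also hold on average under any tie-breaking rule.

*The deficit.* Suppose $h\le q$ and $u\in Y$. By (B1), every link of $S'_u$ has a private vertex in $K$. A link that reaches $K$ reaches all of it, so $|S'_u|\le1$. If instead $h\ge q+1$, then Lemmas 4 and 10(a) and the choice of $D$ give
$$c\sum_{u\in Y}|S'_u|\le c|Y|+\frac{2c^2}{\delta}\,h\le c|Y|+\frac g2 .$$
In both cases Lemma 6 yields
$$\sum_{u\in V}(\Delta^u-\Delta)\le-\frac g2-c\,(e(Y)-|Y|)\le0. \tag{2}$$
This proves the first claim.

*The value of $h$.* Let $s$ attain $h$. There are three kinds of mover.

- An agent $u\in Y\setminus R(s)$ could play $\{s\}$, and her best response is nonempty. So $h^u\ge h+1$. There are $|Y|-h$ such agents.
- An agent $u\in R(s)\setminus K$ could play the strategy $T_u$ of Lemma 3, so $h^u\ge h-c|T_u|$. These losses total at most $2ch$.
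- An agent $u\in K$ can lower $h$ only if $S'_u$ meets $Y$, since otherwise the new core is contained in $K$. Each such loss is at most $h$. These losses total at most $Cg$, by Lemma 10(b) if $h\le q$ and by Lemma 10(a) otherwise.

Since $h\le Cg$, we conclude that
$$\sum_{u\in V}(h^u-h)\ge|Y|-Cg. \tag{3}$$

Let $\Psi=\Delta-\theta h$ for a small constant $\theta\in(0,1/2]$. Then $0\le\Psi\le\Delta$ in every rooted network. By (2), (3) and Lemma 11,
$$\sum_{u\in V}(\Psi^u-\Psi)\le-\frac g4-c\,(e(Y)-|Y|)-\theta|Y|\le-\kappa\sum_{u\in V}w_u(G).$$
So $\Psi$ plus $\kappa$ times the accumulated revision distance is a supermartingale, and the second claim follows. ∎

**Lemma 13.** *Let $C_3=1+cC_1$. In either case of Theorem 7, a phase spends $O(n^2)$ expected rounds in networks with $\Delta>C_3n$. In case (a), its expected length is $O(n^2)$.*

*Proof.* If $\Delta>C_3n$, then $|E|>(C_1+1)n$, so $\sum_uw_u\ge|E|-C_1n\ge n$ by Lemma 4. The mover's expected revision distance is then at least $1$. Since $\Delta_0=O(n^2)$, Lemma 12 gives the first claim.

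For the second, wait until $\Delta\le C_3n$ and apply Lemma 12 from that time. The expected revision distance still to come is $O(n)$. Every round that starts in an unstable network contributes at least $1/n$ in expectation, so there are $O(n^2)$ such rounds in expectation. ∎

### 4.4. From Stable Networks to the Cycle

From now on, tie-breaking is uniform. An edge $ab$ is *redundant* if some path from $a$ to $b$ avoids it. In that case $a$ is not a leader. Let $N(G)$ be the number of agents who are not leaders in $G$. By Lemma 10(a), a stable large-core network is strongly connected.

We use ear decompositions [3]. Every strongly connected digraph on at least two vertices can be built from one of its directed cycles by adding $|E|-|V|$ *ears* in turn. An ear is a directed path whose ends, which may coincide, are old vertices and whose inner vertices are new. Every intermediate digraph is strongly connected.

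**Lemma 14.** *Each stable, strongly connected network $G$ with $n+x$ edges, $x\geq 1$, can be assigned $x$ distinct unstable networks, called its* exits, *with two properties.*

*(a) Each exit arises from $G$ by a best response of an agent who has at most $n$ best responses.*

*(b) A network $G'$ is an exit of at most $nN(G')$ networks.*

*Proof.* As $G$ has no redundant edge, its last ear has an inner vertex. Let $z$ be the last inner vertex, and let $H$ be the digraph before this ear is added. Agent $z$ reaches everyone with one link. Her best responses are therefore the single links that reach everyone, and these include every vertex of $H$.

Take a spanning tree of $G$ directed towards $z$. It contains the edges of the last ear up to $z$. Apart from the edge leaving $z$, exactly $x$ edges lie outside the tree, and all of them are in $H$.

Let $ab$ be one of them. Agent $a$ reaches $z$ without using $ab$, and $ab$ is not redundant. So every path from $z$ to $b$ ends with $ab$. In particular, these $x$ edges have distinct heads. Moving the link of $z$ to $b$ makes $ab$ redundant. We take the $x$ resulting networks as the exits, and (a) holds.

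For (b), suppose $G'$ is an exit of $G$ through $a,z,b$ as above. Then $z\ne a$, the edge $ab$ is redundant in $G'$, and $G'-zb$ has no redundant edge because it is a subgraph of $G$. We claim that $G'$ and $a$ determine the edge $zb$.

Suppose a different edge $z'b'$ has the same three properties. Take a path in $G'$ from $a$ to $b$ that avoids $ab$. It must use both $zb$ and $z'b'$, and $zb$ is its last edge. Its initial part up to $b'$ avoids both $zb$ and $ab'$. So $ab'$ is redundant in $G'-zb$, a contradiction.

There are at most $N(G')$ choices for $a$, and at most $n$ for the former link of $z$. ∎

**Lemma 15.** *Let $\min\{1,c\}\le L\le2C_3n$, and let $\mathcal C$ be the set of large-core networks with $L/2<\Delta<2L$. From any network in $\mathcal C$, the expected time $\tau$ to leave $\mathcal C$ is $O(n^2\log n)$.*

*Proof.* We consider real functions on the set of all networks, with the Euclidean norm. For each agent $u$, partition the networks into *blocks* according to the strategies of the other agents. In each block, let $B$ be the set of networks in which $u$ is a leader. A move by $u$ goes to a uniform element of $B$.

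Let $\Pi_u$ be the orthogonal projection onto the functions that are constant on each set $B$ and vanish outside these sets. Its entries are $1/|B|$ on each $B\times B$ and zero elsewhere.

*Step 1: indifferent moves.* For a function $f$ supported on $\mathcal C$, put
$$\mathcal E(f)=\sum_u\|f-\Pi_uf\|^2=\sum_GN(G)f(G)^2+\sum_u\sum_B\frac1{|B|}\sum_{\{G,G'\}\subseteq B}\big(f(G)-f(G')\big)^2 .$$
The unstable networks contribute at most $\mathcal E(f)$ to $\|f\|^2$. A stable $G\in\mathcal C$ has $\Delta/c>L/(2c)$ exits, so
$$\frac{L}{2cn}f(G)^2\le\frac2n\sum_{G'\text{ exit of }G}\Big[\big(f(G)-f(G')\big)^2+f(G')^2\Big].$$
Sum this over the stable $G\in\mathcal C$. By Lemma 14, the right sides total at most $2\mathcal E(f)$. Hence $\|f\|^2\le(1+4cn/L)\,\mathcal E(f)$, and since $L\le2C_3n$ we get $\mathcal E(f)\ge\kappa(L/n)\|f\|^2$.

The matrix $\Pi=\frac1n\sum_u\Pi_u$ is positive semidefinite, and $\langle f,\Pi f\rangle=\|f\|^2-\mathcal E(f)/n$. So its principal submatrix on $\mathcal C$ satisfies
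$$\|\Pi_{\mathcal C}\|\le1-\kappa L/n^2. \tag{4}$$

*Step 2: strictly improving moves.* Let $Q_u$ be the transition matrix of a move by $u$, with row $G$ multiplied by $n^{-4w_u(G)}$. Put $Q=\frac1n\sum_uQ_u$.

On a block, $Q_u$ and $\Pi_u$ agree in the rows indexed by $B$, and their difference has rank at most one. At most $|B|n^j$ networks in the block have $w_u=j$. So the squared norm of the difference is
$$\frac1{|B|}\sum_{G\notin B}n^{-8w_u(G)}\le\sum_{j\ge1}n^{-7j}\le n^{-6},$$
where the first sum runs over the block. Thus $\|Q-\Pi\|\le n^{-3}$. Together with (4) and $L\ge\min\{1,c\}$, this gives $\|Q_{\mathcal C}\|\le1-\kappa L/n^2$ for a smaller $\kappa$.

*Step 3: symmetry.* Let $G\in\mathcal C$ have $n+x$ edges. A spanning out-tree of its core has at most $x+1$ leaves. So $V$ splits into at most $x+1+|Y|$ directed paths of $G$. Joining these paths shows that $G$ differs from some cycle in at most $CL$ edges.

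Fix the initial network $G_0\in\mathcal C$, and let $\mathcal O\subseteq\mathcal C$ be the set of its relabelings. All cycles are isomorphic, so every member of $\mathcal C$ is within $CL$ edge changes of a member of $\mathcal O$. Hence $|\mathcal C|\le n^{CL}|\mathcal O|$.

The function $\phi=Q_{\mathcal C}^{\,t}\mathbf 1$ is constant on $\mathcal O$. Therefore
$$\phi(G_0)\le\frac{\|\phi\|}{\sqrt{|\mathcal O|}}\le\sqrt{\frac{|\mathcal C|}{|\mathcal O|}}\;\|Q_{\mathcal C}\|^t\le n^{CL}e^{-\kappa Lt/n^2}. \tag{5}$$

*Step 4: conclusion.* Let $W$ be the sum of the movers' revision distances in the first $\min\{t,\tau\}$ rounds. By the definition of $Q$,
$$\phi(G_0)=\mathbb E\big[n^{-4W}\mathbf 1\{\tau>t\}\big].$$
By Lemma 12, $\mathbb EW\le C_4L$ for a constant $C_4$. Markov's inequality and (5) give
$$\Pr[\tau>t]\le\Pr[W>4C_4L]+n^{16C_4L}\phi(G_0)\le\frac14+\big(n^{C}e^{-\kappa t/n^2}\big)^L .$$
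This is at most $1/2$ when $t$ is a large enough constant times $n^2\log n$. The bound holds for every $G_0\in\mathcal C$, so $\mathbb E\tau\le2t$. ∎

**Lemma 16.** *In case (b) of Theorem 7, a phase has expected length $O(n^2\log^2n)$.*

*Proof.* Split the phase into stages. A stage that starts with deficit $L$ ends when $\Delta$ leaves $(L/2,2L)$ or the phase ends. Its expected length is $O(n^2\log n)$, by Lemma 15 if $L\le2C_3n$ and by Lemma 13 otherwise.

Let $L_i$ be the deficit at the start of stage $i$, with $L_i=0$ if there is no such stage. Given that stage $i$ starts, write its final deficit as $yL_i$. Lemma 12 gives $\mathbb Ey\le1$. If another stage follows, then $y\notin(1/2,2)$, and so $\sqrt y\le\frac{\sqrt2}3(1+y)$. Hence
$$\mathbb E\sqrt{L_{i+1}}\le\tfrac{2\sqrt2}3\,\mathbb E\sqrt{L_i}.$$
We have $L_1=O(n^2)$, and $L_i\ge\min\{1,c\}$ whenever stage $i$ exists. Since $2\sqrt2/3<1$, the expected number of stages is $O(\log n)$. ∎

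## 5. Stability and Efficiency

The dynamics can spend a long time among networks that are only one edge short of efficient. This shows that Theorem 7(b) is tight up to its logarithmic factors.

**Proposition 17.** *For every fixed non-integer $c>0$ and uniform tie-breaking, some initial network needs $\Omega(n^2)$ expected rounds to become a cycle or empty.*

*Proof.* Fix an agent $a$. Let $\mathcal N$ be the set of strongly connected networks in which $a$ has two links and everyone else has one. Such a network consists of two paths from $a$ to a vertex $b$, with $i$ and $j$ inner vertices, and a return path of length $m$ from $b$ to $a$. Here $b=a$ if $m=0$.

Every triple of nonnegative integers with $i+j+m=n-1$ occurs, except the three with two zero entries. If we order the two links of $a$, each triple arises in $(n-1)!$ ways. So in a uniform member of $\mathcal N$,
$$\Pr[\min\{i,j\}\le q]\le\frac{2(q+1)n}{\binom{n+1}2-3}\le\frac{4(q+1)}n .$$

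For an agent other than $a$, the best responses are exactly the single links that keep the network in $\mathcal N$. Her move therefore preserves the uniform distribution on $\mathcal N$. If $i,j\ge q+1$, then by (B2) a best response of $a$ has a link to an inner vertex of each of her two paths. So her current strategy is her unique best response.

Start from the uniform distribution on $\mathcal N$, and couple the dynamics with the stationary chain in which $a$ never changes her strategy. They agree until $a$ is drawn while $\min\{i,j\}\le q$. In the stationary chain this has probability at most $4(q+1)/n^2$ in each round. So with probability at least $1/2$, the network stays in $\mathcal N$ for $\lfloor n^2/(8(q+1))\rfloor$ rounds. Some fixed initial network does at least as badly as this average. ∎

For $c>1$ both limits are possible. The deficit shows that the efficient one attracts all sufficiently sparse strongly connected networks.

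**Corollary 18.** *In the setting of Theorem 7(b), start from a strongly connected network with $n+x$ edges. The limit is a cycle with probability at least $1-cx/(n-D-c)$.*

*Proof.* By Lemma 6, after one round the network is large-core or small-core, and $\Delta\le cx$. A small-core network has $\Delta\ge n-D-c$. By Lemma 12 and optional stopping, one is reached before a cycle with probability at most $cx/(n-D-c)$. ∎

Finally, the random order of moves is needed in Theorem 7(a).

**Proposition 19.** *Let $2<c<3$ and $n\ge10$. There is a closed sequence of best responses that includes strict improvements and visits no stable network. In particular, the game has no ordinal potential.*

*Proof.* Take a directed cycle on $n-4$ vertices that contains $a\to y_1\to y_2\to b$, together with a path $v_1\to v_2\to v_3\to v_4\to b$. A link is worth its cost exactly when it has at least three private vertices. The following are best responses, in this order:
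$$v_4:\{b,v_1\},\qquad a:\{v_3\},\qquad y_2:\{v_3\},\qquad v_4:\{b\},\qquad y_2:\{v_1\}.$$
All but the third are strict improvements. Every network visited is rooted with a nonempty periphery, so it is unstable by the exchange in Remark 2.

The result is a directed cycle on $n-4$ vertices containing $a\to v_3\to v_4\to b$, together with the path $y_1\to y_2\to v_1\to v_2\to v_3$. This is a relabeling of the initial network. Repeating the moves under this relabeling eventually returns to the initial network itself. ∎

## 6. Discussion & Future Work

For directed edges, unbounded distance and a fixed non-integer cost, the worst-case absorption time of asynchronous best responses with uniform tie-breaking lies between $\Omega(n^2)$ and $O(n^2\log^2n)$. It would be interesting to close this gap.

Our constants deteriorate quickly as $c$ grows or approaches an integer. The largest loss comes from small cores, where the proof waits for a run of lucky epochs. We do not know whether there is a polynomial bound that is uniform in $c$. Nor do we know the full region of attraction of the cycle for $c>1$; Corollary 18 covers only sparse strongly connected networks.

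The conjecture of [4] that the single-edge dynamics converge quickly remains open. Our argument relies on Lemma 4(a): an agent outside the reach of the latest mover ends her move with at most one link. Under single-edge dynamics she keeps her old links when she adds a new one, and we have no substitute for that lemma.

## References

1. E. Arcaute, K. Dyagilev, R. Johari and S. Mannor. Dynamics in tree formation games. *Games and Economic Behavior* 79 (2013), 1–29.
2. V. Bala and S. Goyal. A noncooperative model of network formation. *Econometrica* 68 (2000), 1181–1229.
3. J. Bang-Jensen and G. Gutin. *Digraphs: Theory, Algorithms and Applications*, 2nd edition. Springer, 2009.
4. L. E. Celis and A. S. Mousavifar. A model for social network formation: efficiency, stability and dynamics. arXiv:1510.09025, 2015.
5. L. E. Celis and A. S. Mousavifar. A model for information networks: efficiency, stability and dynamics. arXiv:1705.03055, 2017.
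6. J. Derks, J. Kuipers, M. Tennekes and F. Thuijsman. Local dynamics in network formation. In *Proceedings of the Third World Congress of the Game Theory Society*, 2008.
7. P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability* 1 (1991), 36–61.
8. D. Gillman. A Chernoff bound for random walks on expander graphs. *SIAM Journal on Computing* 27 (1998), 1203–1220.
9. M. O. Jackson and A. Watts. The evolution of social and economic networks. *Journal of Economic Theory* 106 (2002), 265–295.
10. M. O. Jackson and A. Wolinsky. A strategic model of social and economic networks. *Journal of Economic Theory* 71 (1996), 44–74.
11. B. Kawald and P. Lenzner. On dynamics in selfish network creation. In *SPAA*, 2013. arXiv:1212.4797.
12. N. Laoutaris, L. J. Poplawski, R. Rajaraman, R. Sundaram and S.-H. Teng. Bounded budget connection (BBC) games or how to make friends and influence people, on a budget. In *PODC*, 2008. arXiv:0806.1727.
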